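# Pretraining and Online Learning Multiply: Capacity versus Experience for Goal-Conditioned Agents in Deterministic Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

A general agent can store knowledge before deployment or acquire it afterwards. Must one of these resources be as large as the world? We answer this question for agents that must reach any goal from any start in a deterministic, fully observed world with $S$ states, $A$ actions and diameter $D$. The agent retains $S/L$ bits before its goal is revealed, and has no simulator and no resets. For $D\ge 8\log_A S$ and $(AD)^{20}\le L\le S$, we prove that the optimal worst-case number of steps $K^*$ satisfies
$$\log K^*=\Theta\Big(\min\Big\{\log S,\ \log L\cdot\log\frac{D}{\log_A L}\Big\}\Big).$$
Hence, with a fixed number of actions and logarithmic diameter, both total memory and experience can be polynomially smaller than the world. Either resource alone must be linear in $S$. A simulator, or invertible actions, reduces the cost to $L^{O(1)}$. The polynomial saving disappears in the worst case if rewards are arbitrary, or if transitions are stochastic and no simulator is available.

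## 1 Introduction

A person can find an unfamiliar address without memorizing the city and without walking every street. Partial knowledge and a short search suffice together, although neither suffices alone. Combining pretraining with learning from experience aims at the same effect (Silver & Sutton, 2025).

The *big world hypothesis* makes this effect necessary (Javed & Sutton, 2024). An agent much smaller than its environment cannot store a constant fraction of it. Nor can it afford to visit a constant fraction whenever it receives a goal.

Anonymous (2026) recently quantified the two resources in tabular Markov decision processes. They show that a frozen agent that is general across rewards needs capacity comparable to the metric entropy of the dynamics. They also show that online samples can replace this capacity. Their tradeoff is *additive*: a weighted sum of capacity and experience must exceed the complexity of the world. One of the two resources is therefore still world-sized. Moreover, their agent keeps its whole history, so its total memory need not be small.

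We ask when *both* resources can be small. We keep their order of events: offline training produces a finite code, the task is revealed, and the agent then interacts. Our tasks are goal states, and our worlds are arbitrary deterministic systems of bounded diameter. In the parameter range of the abstract, we obtain three main results.

- *Capacity and experience multiply.* An agent with $S/L$ bits reaches every goal from every state in $L^{O(\kappa)}$ real steps, where $\kappa=\log_2(D/\log_A L)$ (Theorem 2). Frozen agents need $\Omega(S)$ bits to finish within $S$ steps, and untrained agents need $\Omega(S)$ steps (Theorem 1).
- *The exponent is optimal up to a constant factor.* Every agent with $S/L$ bits needs $\min\{S^{1/3},L^{\kappa/80}\}$ steps in some world (Theorem 3).
- *The assumptions mark real boundaries.* The exponent drops to a constant with a simulator or with invertible actions (Theorem 4). Arbitrary rewards, or noise without a simulator, force an additive tradeoff up to a logarithmic factor (Theorem 5).

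Section 4.3 interprets these bounds, and Section 4.4 treats the boundaries.

## 2 Preliminaries

**Environments.** A world consists of a set of state names $V\subseteq[S]$ and a transition function $f:V\times[A]\to V$, where $A\ge2$. The agent observes the name of its current state. Names need not reveal anything about the dynamics.

**Assumption 1.** *Every state can be reached from every other state in at most $D$ steps.*

We assume no geometry, factorization or reversibility. Unless stated otherwise, the agent observes a transition only by taking it.

**Agents.** Offline training maps the world to a code $c\in\{0,1\}^B$, with unlimited data and computation. A start $s\in V$ and a goal $g\in V$ are then revealed. A possibly randomized policy, which does not depend on the world, chooses actions from $c$, $g$ and the history.

**Definition 1** (general agent). *An agent is $(B,K)$-general if, for every world satisfying Assumption 1 and every $s,g\in V$, it visits $g$ within $K$ steps with probability at least $1/2$.*

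**Definition 2** (frozen agent). *An agent is frozen if its action distribution depends only on $c$, $g$ and the current state.*

**Remark 1.** A history of $K$ steps occupies $O(K\log(SA))$ bits. Bounds on $B$ and $K$ therefore bound all of the agent's world-dependent memory, including what it learns online.

**Motivation.** The code is shared by all goals and may contain far less than one bit per goal. The agent cannot inspect the neighborhood of a goal before getting there. *Can such a code still lead it to every goal while it sees only a vanishing fraction of the world?*

## 3 Big worlds

**How much larger is the world than the agent?** We measure the gap by an integer $L$ and set $B=\lfloor S/L\rfloor$. Let $K^*$ be the least $K$ for which a $(B,K)$-general agent exists.

**Assumption 2.** *$D\ge 8\log_A S$ and $(AD)^{20}\le L\le S$.*

The first condition is mild, since a world using all $S$ names has diameter at least $\log_A S-1$. The second makes polynomial factors in $A$ and $D$ comparable to powers of $L$. We have not optimized the constants. We will use the consequences
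$$\log_A S\ge20,\qquad D\ge160,\qquad 8\log_2S\le AD\le L^{1/20}.$$

**How deep is the world?** Trying $L$ action sequences searches exhaustively to depth $\log_A L$. We count the doublings needed to extend this depth to the diameter.

**Definition 3** (relative depth). *The relative depth is $\kappa:=\log_2(D/\log_A L)$. Assumption 2 gives $\kappa\ge3$.*

## 4 Theoretical characterizations

Theorems 1–4 use Assumptions 1 and 2. All implied constants are absolute.

### 4.1 Agents with one resource

**What can each resource achieve alone?** The following elementary bounds set the baseline.

**Theorem 1** (one resource must be world-sized). *A frozen $(B,K)$-general agent with $K\le S$ has $B\ge S/3$. A $(0,K)$-general agent has $K\ge S/5$.*

The proof is in Appendix A.

### 4.2 Agents with both resources

**Can both be small?** Our main upper bound holds in every world of the class.

**Theorem 2** (capacity and experience multiply). *There is a deterministic agent with $\lfloor S/L\rfloor$ bits that reaches every goal from every start within*
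$$\min\{S^3,\ L^{O(\kappa)}\}$$
*steps. Within the same budget, it learns a shortest route to the goal from any one state $s_0$ designated before training.*

The proof is in Appendix B.

**Intuition.** Finding a route means inverting the map from action sequences to their endpoints. Preprocessing speeds up function inversion (Hellman, 1980; Fiat & Naor, 2000), but the cost depends on the size of the domain. Here the domain has about $A^D$ elements, which can vastly exceed $S$. Almost all sequences may end in a few easily reached regions.

We instead invert a hierarchy of maps, each with domain size $SL^{O(1)}$. Inverting one map lets the agent recognize states that are already covered. Searches from stored landmarks can then skip those states and run twice as deep. These deeper searches define the next map. After $O(\kappa)$ rounds, every state is covered.

**Is the growing exponent necessary?** Each doubling costs a power of $L$, and no other code or policy avoids this.

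**Theorem 3** (matching lower bound). *Every $(\lfloor S/L\rfloor,K)$-general agent satisfies*
$$K\ge\min\{S^{1/3},\ L^{\kappa/80}\}.$$
*This holds even if the agent may return for free to any state it has already visited.*

The proof is in Appendix C. Together, the two theorems give
$$\log K^*=\Theta\big(\min\{\log S,\ \kappa\log L\}\big).\tag{1}$$

### 4.3 Interpretation

**Example 1.** Let $A=2$, $D=\lceil8\log_2S\rceil$ and $L=\lceil S^\varepsilon\rceil$, with $\varepsilon>0$ small and fixed and $S$ large. By (1), an agent of capacity $S^{1-\varepsilon}$ needs, and can manage with,
$$K=S^{\Theta(\varepsilon\log(1/\varepsilon))}$$
steps. By Remark 1, its total memory is $O(S^{1-\varepsilon})$, whereas a frozen agent needs $S/3$ bits. Online learning thus gives a polynomial advantage even when its own memory is counted.

**Example 2.** Let $A=2$ and $D=\lceil(\log_2S)^2\rceil$. Any polylogarithmic compression costs only $\exp(O((\log\log S)^2))$ steps. However, for every fixed $\varepsilon\in(0,1)$ and large $S$, capacity $S^{1-\varepsilon}$ forces at least $S^{1/3}$ steps. Two classes of worlds with the same numbers of states and actions can therefore have very different tradeoffs.

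### 4.4 Boundaries of the tradeoff

**Where does the depth penalty come from?** It requires both irreversible actions and the need to reach a state before testing it.

**Theorem 4** (constant exponent). *With $\lfloor S/L\rfloor$ bits, a deterministic agent reaches every goal from every start in each of the following settings.*

*(a) If it may query $f(s,a)$ at arbitrary names $s$, it uses $L^{O(1)}$ queries and at most $4D$ real steps.*

*(b) If every action permutes $V$, it uses $L^{O(1)}$ real steps and no simulator.*

**When is the tradeoff additive?** Neither determinism nor the restriction to goals can be dropped from Theorem 2. For stochastic worlds, the diameter is measured by optimal expected hitting times.

**Theorem 5** (additive regimes). *For large $S$, the following hold for two-action worlds with at most $S$ states and diameter $O(\log S)$.*

*(a) If transitions may be stochastic, an agent without a simulator that reaches every goal within $K$ steps with probability at least $1/2$ has $B+K\ge S/50$.*

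*(b) Let transitions be deterministic and tasks be arbitrary rewards $r(s,a,s')\in\{0,1\}$. Suppose that, whenever a reward is attainable, an agent finds one within $K$ interactions with probability at least $1/2$. Then $B+K\log S=\Omega(S)$, even with a simulator.*

The proofs are in Appendices D and E. Anonymous (2026) allows all transition rewards, so our multiplicative bounds are consistent with their additive one.

## 5 Related work

**General agents.** World model theorems describe what a capable agent must know (Richens et al., 2025; Yamin et al., 2026). Anonymous (2026) introduced the capacity–experience question studied here. Pla et al. (2026) compare samples drawn before and after a query, and Li & Zhang (2026) study adaptation from a pretrained value function. Our offline resource is an arbitrary code of bounded length.

**Search with advice.** In treasure hunting with advice, the advice may depend on the target (Miller & Pelc, 2015). Ours must serve all targets at once. Our main external tool is the inversion theorem of Fiat & Naor (2000), which Golovnev et al. (2020) applied to data structures. Theorem 4 is a fairly direct application of it. Theorem 2 also needs the recursive construction of small domains. Its greedy covering rule resembles that of Larsen & Williams (2017), and doubling path lengths goes back to Savitch (1970).

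**Memory-bounded graph search.** Quasi-polynomial tradeoffs are known for directed connectivity without preprocessing. Barnes et al. (1998) give an algorithm, and Edmonds et al. (1999) give lower bounds for jumping automata. Theorem 3 follows the general plan of the latter: a recursive hard instance, with progress measured in batches as in Borodin & Cook (1982). Those results concern searching an unknown graph from scratch. Here the code depends arbitrarily on the world, and the search sees only a vanishing fraction of it.

## 6 Conclusions

Under Assumptions 1 and 2, we determined the capacity–experience tradeoff for goal reaching in deterministic worlds, up to a constant factor in the exponent. The constants are large, and the upper and lower constants do not match. It remains open which restricted forms of noise preserve the saving.

**Takeaway.** An agent can reach every goal in a deterministic world while storing little of it and visiting little of it. Its code tells it which experiments to run, and the world supplies the rest of the route.

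## References

Anonymous. General agents must learn online. Submission to ICLR 2027, 2026.

G. Barnes, J. Buss, W. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.*, 1998.

A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.

J. Edmonds, C. K. Poon, and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.*, 1999.

A. Fiat and M. Naor. Rigorous time/space trade-offs for inverting functions. *SIAM J. Comput.*, 2000.

A. Golovnev, S. Guo, T. Horel, S. Park, and V. Vaikuntanathan. Data structures meet cryptography: 3SUM with preprocessing. *STOC*, 2020. arXiv:1907.08355.

M. Hellman. A cryptanalytic time-memory trade-off. *IEEE Trans. Inf. Theory*, 1980.

K. Javed and R. Sutton. The big world hypothesis and its ramifications for artificial intelligence. *Finding the Frame Workshop, RLC*, 2024.

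B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. *SODA*, 2017.

S. Li and W. Zhang. Provably efficient offline-to-online value adaptation with general function approximation. arXiv:2604.13966, 2026.

A. Miller and A. Pelc. Tradeoffs between cost and information for rendezvous and treasure hunt. arXiv:1506.07952, 2015.

C. Pla, H. Richard, M. Abeille, and V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.

J. Richens, T. Everitt, and D. Abel. General agents need world models. *ICML*, 2025.

W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.*, 1970.

D. Silver and R. Sutton. Welcome to the era of experience. 2025.

K. Yamin, N. Deka, M. Swaroop, A. Ting, J. Schneider, and B. Wilder. What must generalist agents remember? arXiv:2606.18746, 2026.

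## A Proof of Theorem 1

An *entry tree* with $m$ leaves has branching at most $A$, depth at most $\lceil\log_Am\rceil$, and fewer than $m$ internal states. Unused actions return to its root, where the agent starts.

**Frozen agents.** Let $h=\lfloor D/4\rfloor$ and $m=\lfloor S/(h+2)\rfloor$. Each leaf begins a lock of $h$ states followed by its own goal. At each lock state, one secret action advances and the others return to the root. Goals also return to the root. This gives $A^{hm}$ worlds satisfying Assumption 1.

Fix a code and a lock, and give the agent that lock's goal. Let $p(z)$ be the probability that one attempt succeeds when the secret word is $z$. Since the policy is frozen, $\sum_zp(z)=1$. Generality requires $Kp(z)\ge1/2$, which holds for at most $2K$ words. One code therefore serves at most $(2K)^m$ worlds, so
$$B\ge m\big(h\log_2A-\log_2(2K)\big).$$
Assumption 2 and $K\le S$ give $h\log_2A\ge1.95\log_2S$, $\log_2(2K)\le1.01\log_2S$ and $mh\ge0.9S$. Hence $B\ge S/3$.

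**Untrained agents.** Take an entry tree with $m=\lfloor S/2\rfloor$ randomly named leaves, all returning to the root. In $K$ steps, a specified leaf name is found with probability at most $K/m$. Thus $K\ge m/2\ge S/5$. ∎

## B Proof of Theorem 2

The proof has four steps. **Step 1** collects two storage tools. **Step 2** simulates resets. **Step 3** doubles the search depth. **Step 4** covers all states.

We use the following deterministic *exploration*. Record the transitions tried so far, walk along recorded transitions to a state with an untried action, and try that action. If no such state can be reached, the states reachable along recorded transitions form a closed set. By Assumption 1, the whole world is then known.

Exploration sees $\min\{m,|V|\}$ states within $m^2A$ steps, and learns the whole world within $S^2A\le S^3$ steps. This proves the first bound in the theorem, and the second when $S\le L^4$. From now on assume $S>L^4$, and put $\ell=L^3$.

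**Step 1: storage tools.** We use the theorem of Fiat & Naor (2000) in the form given by Golovnev et al. (2020, Theorem 5). For any $F:\mathcal X\to\mathcal X$ and any $M,T$ with $M^3T\ge|\mathcal X|^3$, there is a deterministic data structure of size $\tilde O(M)$ that inverts $F$ at every point of its image with $\tilde O(T)$ evaluations of $F$. Here $\tilde O$ hides factors polylogarithmic in $|\mathcal X|$.

**Lemma B.1** (inversion). *Fix a constant $a$. Let $F$ be a partial function between known sets of size at most $SL^a$. A table of at most $S/L^2$ bits allows one to find a preimage of any given point, or to report correctly that none exists, with $L^{O_a(1)}$ evaluations of $F$.*

*Proof.* Embed both sets and an "undefined" symbol in one set of size $O(SL^a)$. Since $\log_2 S\le L$, all hidden factors are $L^{O_a(1)}$. Apply the theorem with $M=\lfloor S/L^{C}\rfloor$, for $C=C(a)$ large enough to meet the storage bound. If $M=0$, search the domain exhaustively instead. To handle points outside the image, stop at the evaluation bound and verify the answer. ∎

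A state name together with a word of at most $D$ actions takes at most $2AD\le L^{1/10}$ bits.

**Lemma B.2** (hitting set). *Given at most $S$ subsets of $V$, each of size at least $\min\{\ell,|V|\}$, there is a set meeting all of them that can be stored in $S/L^2$ bits, together with one word of at most $D$ actions per element.*

*Proof.* A uniformly random state lies in each subset with probability at least $\ell/S$. By a union bound, $\lceil(S/\ell)\ln(2S)\rceil$ independent samples meet all subsets with positive probability. Multiplying by $L^{1/10}$ gives less than $S/L^2$. ∎

**Step 2: simulating resets.** For each $s$, consider the first $\min\{\ell,|V|\}$ states seen by a fresh exploration from $s$. Store a set meeting all these sets, with a route from each of its elements to $s_0$. The agent can now return to $s_0$ from anywhere in $\ell^2A+D$ steps.

An *episode* returns to $s_0$ and executes a word of at most $D$ actions. It costs $L^{O(1)}$ steps, and its outcome does not depend on where the agent was. It remains to count episodes.

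**Step 3: doubling the depth.** A *node* is a pair $(s,h)$ such that $0\le h\le D$ and some word of length $h$ leads from $s_0$ to $s$. Such a word is a *route* to the node. There are $N\le S(D+1)$ nodes, and the root is $(s_0,0)$. For $h<D$, the children of $(s,h)$ are the nodes $(f(s,a),h+1)$. Given a route to a node, one episode reveals any chosen child.

For a set $C$ of nodes, let $U_t^C(w)$ be the set of endpoints of paths from $w$ that have length between $1$ and $t$ and avoid $C$ after $w$. We use two notions.

- $C$ is a *$t$-screen* if $|U_t^C(w)|\le\ell$ for every node $w$.
- $C$ is *indexed at cost $Q\ge1$* if a deterministic procedure, given the stored tables and any pair $(s,h)$, uses at most $Q$ episodes to decide whether $(s,h)\in C$ and, if so, to return a route.

**Lemma B.3** (doubling). *If a $t$-screen $C$ is indexed at cost $Q$, then $2S/L^2$ further bits suffice to index some $2t$-screen $C'\supseteq C$ at cost $L^{O(1)}Q$.*

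*Proof.* Split a path after its first $t$ edges. This shows that
$$|U_{2t}^C(w)|\le\ell+\ell^2\quad\text{for every }w.$$
Given a route to $w$, breadth-first search lists this set in a fixed order, with routes, by testing each child for membership in $C$. The search costs at most $(1+\ell+\ell^2)A(Q+1)$ episodes.

Offline, begin with $C'=C$. While some node $w$ satisfies $|U_{2t}^C(w)\setminus C'|>\ell$, declare $w$ a landmark and add $U_{2t}^C(w)$ to $C'$. Each landmark adds more than $\ell$ nodes, so there are at most $N/\ell$ landmarks. Their routes fit in $S/L^2$ bits. At termination,
$$U_{2t}^{C'}(w)\subseteq U_{2t}^C(w)\setminus C'$$
has at most $\ell$ elements for every $w$. Thus $C'$ is a $2t$-screen.

Let $F(i,j)$ be the $j$th node listed by the search from the $i$th landmark, when it exists. This search uses only the old set $C$. Hence $F$ can be evaluated, together with a route, in $L^{O(1)}Q$ episodes. Its domain has size at most $S(D+1)(1+\ell)\le SL^4$, and $C'=C\cup\operatorname{im}F$.

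Store the table of Lemma B.1 for $F$. To index $C'$, first query the index of $C$ and then try to invert $F$. ∎

**Step 4: covering every node.** Put $t_0=\lfloor\log_A(\ell/2)\rfloor$, so that $\log_AL\le t_0<D$. The empty set is a $t_0$-screen, because $A+\dots+A^{t_0}\le\ell$. Apply Lemma B.3
$$k=\lceil\log_2(D/t_0)\rceil\le\kappa+1$$
times. We obtain a $D$-screen $C$ indexed at cost $L^{O(\kappa)}$. It is the union of the images of the $k$ maps constructed along the way.

Take any node $v$ and a path to it from the root. Let $w$ be the last node on this path that is the root or belongs to $C$. Then $v=w$ or $v\in U_D^C(w)$. So $v$ is specified by two items:

- a description of $w$, which is either "root" or a round number with an input to that round's map;
- a position in $\{0,\dots,\ell\}$ in the search from $w$, where $0$ denotes $w$ itself.

This defines a partial map onto all nodes, with domain size at most $SL^8$. It can be evaluated, with a route, in $L^{O(\kappa)}$ episodes. One more use of Lemma B.1 indexes the set of all nodes at cost $L^{O(\kappa)}$.

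Given $g$, the agent queries $(g,0),(g,1),\dots,(g,D)$. The first positive answer is a shortest route from $s_0$ to $g$, which the agent executes. It takes $L^{O(\kappa)}$ steps in total and stores at most $(2k+2)S/L^2\le\lfloor S/L\rfloor$ bits. ∎

## C Proof of Theorem 3

**Step 1** constructs a random world with hidden ranks. **Step 2** states that progress at one rank requires much more progress at the rank below. **Step 3** iterates this statement over batches of goals.

**Step 1: the world.** Choose the parameters as follows.

- $d=A^b$ is the largest power of $A$ with $d\le L^{1/10}$.
- $k$ is the largest integer with $2^kb\le D/4$.
- $n$ is the largest power of $A$ with $D^2dn\le S$.
- $q=\lfloor n/d^4\rfloor$.

Assumption 2 gives $d\ge L^{1/20}$ and $d\ge AD^2\ge51200$. Since $2^k>D/(8b)\ge D/\log_AL$, we have $k\ge\kappa$. Also $n\ge SL^{-1/5}$, so $q\ge SL^{-3/5}/2$. In particular,
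$$q\ge S^{1/3},\qquad q\ge B+3\log_2S+3.\tag{2}$$

We first define a layered graph with $d$ *moves* at each node. Its nodes are triples $(i,\rho,x)$, with layer $0\le i<2^k$, *rank* $0\le\rho\le k$ and index $x\in[n]$. The step into layer $i\ge1$ has *level* $j$ if $2^{j-1}$ is the largest power of two dividing $i$.

Independently, give each node $u$ a uniform *key* in $[d]$, and each pair $(u,a)$ a uniform value $z(u,a)\in[n]$. If the step into layer $i$ has level $j$, then move $a$ from $u=(i-1,\rho,x)$ leads to
$$\begin{cases}(i,\rho,x)&\text{if $\rho\ge j$ and $a$ is the key of $u$ (a \emph{key edge})},\\[2pt] \big(i,\min\{\rho,j-1\},z(u,a)\big)&\text{otherwise (a \emph{stray edge})}.\end{cases}$$
Name the nodes of each layer by an independent uniform bijection onto a block of $(k+1)n$ names reserved for that layer.

To obtain a world, implement the $d$ moves at each node by a private $A$-ary tree of depth $b$. The names of its inner states are fixed functions of the node's name and the action prefix. A complete entry tree leads from a root to the $n$ nodes of rank $k$ in layer $0$. The last layer returns to the root. Let $V$ be the set of states reachable from the root. It contains every node of rank $k$.

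The construction uses at most $n+2^k(k+1)nd\le S$ names. Every walk from the root returns after exactly $\log_An+(2^k-1)b+1\le D/2$ steps, so Assumption 1 holds.

**Step 2: one level of progress.** A *$j$-exit* is a node of rank at least $j$ in a layer $i\equiv-1\pmod{2^j}$. Every node is a $0$-exit, and every $j$-exit is a $(j-1)$-exit. The $k$-exits are the $n$ nodes of rank $k$ in the last layer.

An *explorer* is a deterministic procedure that does not depend on the world. It may enter layer $0$ through the entry tree, or take any move from a node it has visited. It observes only names.

**Lemma C.1** (proof in Appendix C.1). *Fix an explorer and $1\le j\le k$, and let $M=\lfloor dq/16\rfloor$. With probability at least $1-2^{1-q}$, fewer than $4q$ of the first $M$ distinct $(j-1)$-exits that it visits are $j$-exits.*

If the explorer visits fewer than $M$ such exits, the statement refers to all of them.

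**Step 3: batches of goals.** By (2), we may assume $K\le q$. Start the agent at the root. Let $X$ be the fraction of $k$-exits that it reaches within $K$ steps when each is given as the goal. By averaging, fix its random coins so that $\mathbb E X\ge1/2$ over the world. Then $\Pr(X\ge1/4)\ge1/3$.

For each code $c$ and each interval $I$ of names in the last layer's block, define an explorer. It runs the agent from the root for $K$ steps with code $c$, once for each goal in $I$. Free returns to visited states are within an explorer's power. There are at most $2^BS^2$ such explorers. By (2), the probability that Lemma C.1 fails for some explorer and some $j$ is at most
$$k\,2^BS^2\,2^{1-q}\le1/4.$$
Fix a world in which there is no failure and $X\ge1/4$, and fix its actual code.

Call an interval *$j$-rich* if its runs together visit at least $4q$ distinct $j$-exits. We use the following splitting rule:

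> An interval whose runs visit at least $m$ distinct $j$-exits contains at least $m/(5q)-1$ disjoint $j$-rich intervals.

To see this, scan the interval and cut as soon as the current piece becomes rich. A run visits at most $K\le q$ nodes, so every piece visits fewer than $5q$ distinct $j$-exits. Only the last piece can fail to be rich.

By Lemma C.1, a $j$-rich interval with $j\ge1$ visits at least $M+1>dq/16$ distinct $(j-1)$-exits. It therefore contains at least $d/80-1\ge d/160$ disjoint $(j-1)$-rich intervals.

The whole block visits at least $n/4$ distinct $k$-exits, so it contains at least $n/(20q)-1\ge n/(40q)$ disjoint $k$-rich intervals. Finally, a $0$-rich interval contains at least $4q/K$ names. Counting names gives
$$(k+1)n\ \ge\ \frac n{40q}\Big(\frac d{160}\Big)^k\frac{4q}K.$$
Since $10(k+1)\le20^k$ and $d\ge51200$,
$$K\ge(d/3200)^k\ge d^{k/4}\ge L^{\kappa/80}.\qquad∎$$

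### C.1 Proof of Lemma C.1

**Structure.** Cut the layers into consecutive segments of $2^{j-1}$ layers, alternately called *left* and *right*. Steps within a segment have level at most $j-1$. The step from a left segment to the following right segment has level exactly $j$.

A *parent* is a $(j-1)$-exit in a left segment. A *corridor* is the set of nodes in one right segment that share a pair $(\rho,x)$ with $\rho\ge j-1$. The transition rule gives three facts.

1. Every move from a parent enters a corridor. A corridor can be entered only at its first node, and only from a parent.
2. At every node of a corridor except the last, the key edge continues along the corridor. Stray edges go to a rank below $j-1$ that does not depend on the corridor's rank.
3. The $j$-exits are the last nodes of corridors of rank at least $j$. Each such corridor has exactly one entering edge, which is a parent's key edge.

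Stop the explorer when it visits its $M$th distinct $(j-1)$-exit. A corridor is *finished* once its last node has been visited.

**Collisions are rare.** When a parent is first visited, expose its $d$ edges one at a time. An edge is a *collision* if its endpoint equals that of an edge exposed earlier. Key edges are never collisions. The value $z$ of a newly exposed stray edge is uniform and independent of the run so far, so that edge collides with conditional probability at most $Md/n$. At most $Md$ edges are exposed. Therefore
$$\Pr(\text{at least $q$ collisions})\le\binom{Md}q\Big(\frac{Md}n\Big)^q\le\Big(\frac{e\,d^4q}{256\,n}\Big)^q\le2^{-q}.$$

**Corridors cannot be told apart.** A visited parent is *spoiled* if one of its edges shares its endpoint with another exposed edge. It is *exhausted* if at least $d/2$ of its moves lead to corridors finished earlier. Finishing a corridor is a *trial* if the corridor was entered from a parent that is, at that moment, neither spoiled nor exhausted.

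Maintain a *record* containing:

- the explorer's observations;
- the names of the $d$ children of each visited parent, listed by move;
- which visited nodes are $(j-1)$-exits, and their ranks.

Consider the moment a corridor is finished, just before its rank is added. By Fact 1, the record determines whether this is a trial. If so, it also determines the parent $u$, the move $a$ used at $u$, and the set $U$ of moves at $u$ whose corridors were not finished earlier. We have $a\in U$ and $|U|>d/2$.

We claim that, given the record, the trial finds a $j$-exit with probability at most $2/d$. The probability is zero if $u$ has rank $j-1$ or if its key corridor was finished earlier. Both cases are visible in the record. Otherwise the key of $u$ lies in $U$, and it suffices to show that it is uniform on $U$.

Fix distinct $a_1,a_2\in U$. Take an outcome of the random construction that produces this record and in which $u$ has key $a_1$. Let $P_1$ and $P_2$ be the corridors entered by $a_1$ and $a_2$. Modify the outcome as follows.

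- Make $a_2$ the key of $u$, and exchange $z(u,a_1)$ with $z(u,a_2)$.
- Exchange the names of $P_1$ and $P_2$, layer by layer.
- Exchange their keys and $z$-values, except at their last nodes.

By Facts 1 and 2, the graph on names changes in only two places: other edges entering these corridors, and edges leaving their last nodes. The former are unexposed, since $u$ is not spoiled. The latter have not been used, since neither corridor was finished earlier. Neither corridor's rank has been recorded. The modified outcome therefore produces the same record.

The same operation with $a_1$ and $a_2$ interchanged undoes the modification. All outcomes of the construction are equally likely, so the two keys have equal conditional probability. This proves the claim.

There are at most $M$ trials, and the result of each enters the record before the next. Hence
$$\Pr(\text{at least $q$ trials find $j$-exits})\le\binom Mq\Big(\frac2d\Big)^q\le\Big(\frac e8\Big)^q\le2^{-q}.$$

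**Counting.** Suppose neither bad event occurs. An endpoint shared by $r\ge2$ exposed edges accounts for $r-1$ collisions and spoils at most $r$ parents. So fewer than $2q$ parents are ever spoiled. The parents that are never spoiled lead to disjoint sets of corridors, so at most $2M/d\le q/8$ of them become exhausted.

By Fact 3, distinct $j$-exits have distinct parents. Every visited $j$-exit is found in a trial or has a spoiled or exhausted parent. Their number is thus less than $q+2q+q/8<4q$. ∎

## D Proof of Theorem 4

We may assume that $S$ exceeds a sufficiently large fixed power of $L$, since otherwise the agent can learn the entire world. Put $\ell=L^3$ and fix $s_0\in V$.

**Part (a).** We first simulate backward search. Let $Z$ be a set of fewer than $\ell$ states, and let $s\notin Z$. The integer $\prod_{z\in Z}|s-z|$ has at most $\ell\log_2S$ prime factors. So, for a fixed $P=L^{O(1)}$, some prime $p\le P$ separates $s$ from all of $Z$ modulo $p$.

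Store the table of Lemma B.1 for
$$F(s,a,p)=\big(f(s,a),\ p,\ s\bmod p\big),\qquad p\le P,$$
where the simulator reports "undefined" for names outside $V$. To find a predecessor of $y$ outside $Z$, invert $(y,p,r)$ for every $p\le P$ and every residue $r$ not taken by $Z$ modulo $p$. This succeeds whenever such a predecessor exists, using $L^{O(1)}$ queries.

The agent can therefore run both forward and backward breadth-first search until each has found $\min\{\ell,|V|\}$ states. By Lemma B.2, store one set meeting all forward searches, with routes to $s_0$. Store another meeting all backward searches, with routes from $s_0$. A forward search from the start and a backward search from the goal now give a route in four pieces, each of length at most $D$.

**Part (b).** Consider the walk that applies inverses of uniformly random actions. Its graph is strongly connected, and all in-degrees and out-degrees equal $A$.

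Let $Z$ be a proper subset of $V$ with fewer than $\ell$ states. Contract $V\setminus Z$ to one vertex $o$ and delete the loops at $o$. The result is an Eulerian digraph with $m\le2\ell A$ edges. The expected return time to a vertex $v$ is $m/\deg(v)$. Hence, for every edge $v\to u$, the expected hitting time from $u$ to $v$ is at most $m$. Summing along a path from $o$ shows that the walk leaves $Z$ in expected time at most $2\ell^2A$.

Consequently, from any state, the walk sees $\min\{\ell,|V|\}$ states within $4\ell^3A$ steps with probability at least $1/2$. By a union bound, there are $\lceil\log_2(2S)\rceil$ action sequences of this length such that, for every starting state, at least one of them succeeds. Store these sequences, and let $\mathcal W$ be the set of their reversed prefixes. For every $g$, the set $\{w^{-1}(g):w\in\mathcal W\}$ has at least $\min\{\ell,|V|\}$ elements.

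By Lemma B.2, store a set $X$ meeting all these sets, with routes from $s_0$. The map $(x,w)\mapsto w(x)$ from $X\times\mathcal W$ is onto $V$. With the resets of Appendix B, it can be evaluated in $L^{O(1)}$ real steps. Inverting it by Lemma B.1 leads the agent to $g$.

Each part stores a bounded number of tables of size $S/L^2$. ∎

## E Proof of Theorem 5

**Part (a).** Let $h=\lceil4\log_2S\rceil$ and $n=\lfloor(S-2)/(2h)\rfloor$. The world has a root, $h$ layers of $n$ *contexts*, and a goal. The root leads to a uniform context in the first layer. Each context has an independent uniform secret action. That action leads to a uniform context in the next layer, or to the goal from the last layer. The other action returns to the root. A binary tree leads from the goal to all contexts, which makes the diameter $O(\log S)$. The agent starts at the root.

A *strategy* chooses actions from the contexts seen in one attempt. Let $p_\sigma$ be the probability that strategy $\sigma$ passes all layers, as a function of the secret actions. Run $m=\lfloor n/4\rfloor$ independent attempts with a fixed $\sigma$. At each step the context is new with conditional probability at least $3/4$, and the action is then wrong with probability $1/2$. Thus $\mathbb E\,p_\sigma^m\le(5/8)^{hm}$, and Markov's inequality gives
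$$\Pr\big(p_\sigma\ge(3/4)^h\big)\le(5/6)^{hm}.$$

Fix the agent's coins, and draw the contexts for all attempts in advance. Condition on the contexts drawn for the attempts before attempt $t$. If attempt $t$ starts within $K$ steps, its strategy is determined by the code and by at most $K$ earlier pass-or-fail bits. There are at most $2^{B+K+1}$ possible strategies. Summing over $t\le K$, the success probability is at most
$$K\Big(2^{B+K+1}(5/6)^{hm}+(3/4)^h\Big).$$
For large $S$, we have $hm\ge S/10$ and $(3/4)^h\le S^{-1.6}$. If $B+K<S/50$, the bound tends to zero, a contradiction.

**Part (b).** Deciding whether two subsets of $[m]$ intersect, with error at most $1/3$, requires $\Omega(m)$ bits of randomized communication (Kalyanasundaram & Schnitger, 1992).

Let $m=\lfloor S/2\rfloor-1$, and let Alice and Bob hold $Z,Y\subseteq[m]$. Alice builds a binary entry tree with $m$ leaves. Leaf $x$ leads to a state $u_1$ if $x\in Z$ and to a state $u_0$ otherwise. Both states return to the root, and an unreachable one is omitted. Bob assigns reward $1$ exactly to the triples $(x,a,u_1)$ with $x\in Y$. A reward is attainable if and only if $Y\cap Z\ne\emptyset$.

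Alice sends the code, and Bob simulates the agent. Each interaction costs $O(\log S)$ bits of communication. Bob reports an intersection if the agent finds a reward in either of two independent runs. The error is at most $1/4$, so $B+K\log S=\Omega(S)$. ∎
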